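# Sharp dimension-free error estimates for the monotone discretization of finite-state mean-field games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many time steps the monotone scheme of Gomes and Saúde needs when the number of states and the switching rates are arbitrarily large. We consider time-homogeneous games with a separated Hamiltonian. The coupling and the cost of not switching are bounded, and the Hamiltonian is bounded below at the terminal cost. The coupling is the sum of the gradient of a convex function and a map that is $\gamma$-strongly monotone and $L$-Lipschitz in some inner-product norm. Let $\beta=\frac2\pi\arcsin(\gamma/L)$. We prove that, over all such games and norms, the worst-case squared $L^2$ error in the distribution of players with $N$ steps has exact order $(\log N/N)^{\beta/2}$. If $\gamma<L$, the exponent is optimal for the Euclidean norm as well. The proof rests on a sharp estimate for the time regularity of equilibria.

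## 1. Introduction

Mean-field games (MFGs) [10, 12] describe equilibria in large populations of competing agents. When the agents move among finitely many states, an equilibrium solves a forward-backward system of ordinary differential equations [7]. The states are often the nodes of a network or of a spatial grid, so their number may be very large.

Let $\mathcal S^d$ be the set of probability vectors on $d>1$ states. We consider separated Hamiltonians, $\tilde h(\Delta_iu,i)+f^i(\theta)$, where $(\Delta_iu)^j=u^j-u^i$. We write $H^i(u)=\tilde h(\Delta_iu,i)$ and denote the Jacobian matrix of $H$ by $Q(u)$. The distribution of the players, $\theta:[0,T]\to\mathcal S^d$, and the value function, $u:[0,T]\to\mathbb R^d$, solve

$$
-\dot u=H(u)+f(\theta),\qquad \dot\theta=Q(u)^{\top}\theta,\qquad \theta(0)=\bar\theta_0,\quad u(T)=\bar u_T. \tag{1}
$$

Let $\tau=T/N$, $t_n=n\tau$, and $J_n=(t_{n-1},t_n]$. Gomes and Saúde [8] discretize (1) by

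$$
\frac{u_n-u_{n+1}}{\tau}=H(u_n)+f(\theta_n),\qquad \frac{\theta_{n+1}-\theta_n}{\tau}=Q(u_{n+1})^{\top}\theta_{n+1} \tag{2}
$$

for $0\le n<N$, with $\theta_0=\bar\theta_0$ and $u_N=\bar u_T$. They show that (2) inherits the monotonicity of (1) and that weak limits of bounded discrete solutions are weak solutions. They also point out that their solver scales linearly in $d$. That count treats $N$ as fixed, which raises a question: *for a given accuracy, can $N$ be chosen independently of $d$ and $H$, and how large must it be?*

Existing results do not answer this question. First, compactness arguments give convergence of implicit schemes such as that of [1], but no rate [2, 8]. Second, Cui and Dang [6] prove first-order convergence of a closely related scheme for games with individual noise on a fixed graph. Their constant depends on the graph, on the data, and on a lower bound for the initial distribution. Third, the rates for continuous-state games in [3, 13, 14] use the regularity of the Hamiltonian, together with diffusion or displacement monotonicity. For initial-value problems, the Crandall–Liggett estimate [5] bounds the error of the implicit Euler method uniformly over accretive operators. Here, we prove an estimate of that kind for (1).

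We suppose that $|f^i|\le M$, $H^i\le M$, and $H^i(\bar u_T)\ge -M$. We also suppose that $f=\nabla F+g$, where $F$ is convex and $g$ is $\gamma$-strongly monotone and $L$-Lipschitz in an inner-product norm $\|\cdot\|$. Set

$$
\beta=\frac2\pi\arcsin\frac\gamma L,\qquad \mathcal E_N=\frac{\gamma}{MT}\sum_{n=1}^N\int_{J_n}\|\theta(t)-\theta_n\|^2\,dt. \tag{3}
$$

Our main result, Theorems 2 and 3, is that for large $N$,

$$
c\Big(\frac{\log N}{N}\Big)^{\beta/2}\le\ \sup\mathcal E_N\ \le C\Big(\frac{\log N}{N}\Big)^{\beta/2}.
$$

The supremum is over all $d$, all norms, and all such games with the given ratio $\gamma/L$. The constants $c,C>0$ depend only on that ratio.

Thus, up to the logarithm, the uniform order of (2) in $L^2$ is $\beta/4$. It equals $1/4$ for potential games with a strongly convex potential, and it tends to zero with $\gamma/L$. With no lower bound on $\gamma/L$, the scheme does not converge uniformly (Proposition 7). When $\gamma<L$, the exponent cannot be improved by restricting to the Euclidean norm used in [8] (Theorem 4).

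The exponent comes from a regularity estimate: equilibria are Hölder continuous of order $\beta/2$ in the $L^2$ sense, uniformly in $d$ and $H$ (Theorem 1). For variational games with local couplings, Sobolev estimates were obtained in [9, 16] by comparing an equilibrium with its translates. The time estimates there use Hamiltonians of quadratic growth. In our class, players can postpone a strategy but may be unable to speed it up, and there may be no potential. We therefore use only delays, and we average them against a Mittag-Leffler law [15]. This is a causal multiplier argument in the spirit of Zames and Falb [18].

To compare (1) with (2), we use two further known ideas. An implicit Euler step can be viewed as a random exponential time (see, for example, [4]), and convexity allows averaging in time, as in Krylov's error estimates [11].

The paper is organized as follows. Section 2 contains the assumptions, the variational inequalities, and a model of a race. Section 3 concerns regularity, and Section 4 gives the error estimate. In Section 5, we use the race to prove the lower bounds. Section 6 discusses what remains open.

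## 2. Framework and main assumptions

### 2.1. Main assumptions

Let $X=\{x\in\mathbb R^d:\sum_ix^i=0\}$. We denote the Euclidean product by a dot and the Euclidean norm by $|\cdot|$.

**Assumption 1.** Each $H^i(u)=\tilde h(\Delta_iu,i)$ is concave, has a locally Lipschitz gradient, and is nondecreasing in $u^j$ for $j\ne i$. The map $f:\mathcal S^d\to\mathbb R^d$ is Lipschitz.

Thus, $Q(u)$ is a matrix of switching rates. The Lipschitz constants in Assumption 1 do not enter our estimates.

**Assumption 2.** There is $M>0$ such that, for all $i$, $u$, and $\theta$,

$$|f^i(\theta)|\le M,\qquad H^i(u)\le M,\qquad H^i(\bar u_T)\ge-M.$$

If $H^i(u)=\min_{\alpha\ge0}\{c(i,\alpha)+\alpha\cdot\Delta_iu\}$, the second inequality holds when $c(i,0)\le M$. The third holds, for example, when $c\ge0$ and $\bar u_T=0$.

**Assumption 3.** We have $f=\nabla F+g$, where $F$ is $C^1$ and convex on $\mathcal S^d$. Moreover, there are $0<\gamma\le L$ and an inner product $\langle\cdot,\cdot\rangle$ on $X$, with norm $\|\cdot\|$, such that

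$$
(g(\theta)-g(\eta))\cdot(\theta-\eta)\ge\gamma\|\theta-\eta\|^2,\qquad |(g(\theta)-g(\eta))\cdot x|\le L\|\theta-\eta\|\,\|x\|
$$

for all $\theta,\eta\in\mathcal S^d$ and $x\in X$.

**Remark 1.** If $f$ is the gradient of a $\gamma$-strongly convex function, we can take for $g$ the gradient of $\frac\gamma2\|\theta-\bar\theta_0\|^2$, and then $\beta=1$. For instance, the paradigm-shift example of [8] has $f(\theta)=\theta$ and quadratic switching costs. With $\bar u_T=0$, its analog on any weighted graph satisfies our assumptions with $M=\gamma=L=1$ and the Euclidean norm.

Assumptions 1–3 hold throughout. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $\beta$.

We rescale time by $T$ and replace $u$, $H$, $f$, and $\|\cdot\|$ by

$$\frac{u-\bar u_T}{MT},\qquad \frac{H(\bar u_T+MT\,\cdot)}{M},\qquad \frac fM,\qquad \sqrt{\frac\gamma M}\,\|\cdot\|.$$

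This changes neither $\beta$ nor $\mathcal E_N$. Hence, in all proofs,

$$T=\gamma=1,\qquad \bar u_T=0,\qquad L=1/\sin\omega,\qquad\text{where }\omega=\pi\beta/2.$$

In Sections 3 and 4, we also take $M=1$.

### 2.2. Solutions and variational inequalities

For $\eta\in\mathcal S^d$ and $v\in X$, let

$$\ell(\eta,v)=F(\eta)+\sup_{p\in\mathbb R^d}\{\eta\cdot H(p)-v\cdot p\}.$$

This function is convex and lower semicontinuous, and it may take the value $+\infty$. With $D\eta_n=(\eta_n-\eta_{n-1})/\tau$, we define

$$\mathcal A(\eta)=\int_0^1\ell(\eta,\dot\eta)\,dt,\qquad \mathcal A_N(\eta)=\tau\sum_{n=1}^{N-1}\ell(\eta_n,D\eta_n).$$

We write $\theta^N$ for the sequence $(\theta_n)$ in (2).

**Proposition 1.** *Problems (1) and (2) have unique solutions, and $|u^i(t)|\le2M$. For every Lipschitz path $\eta:[0,1]\to\mathcal S^d$,*

$$
\mathcal A(\theta)\le\mathcal A(\eta)+\int_0^1g(\theta)\cdot(\eta-\theta)\,dt-u(0)\cdot(\eta(0)-\bar\theta_0). \tag{4}
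$$

*For every sequence $\eta_n\in\mathcal S^d$ with $\eta_0=\bar\theta_0$,*

$$
\mathcal A_N(\theta^N)\le\mathcal A_N(\eta)+\tau\sum_{n=1}^{N-1}g(\theta_n)\cdot(\eta_n-\theta_n). \tag{5}
$$

*Proof.* We have $-\dot u^i\le2M$. At a smallest coordinate of $u$, we also have $H^i(u)\ge H^i(0)\ge-M$. These inequalities give $|u^i|\le 2M$ for any continuous path $\theta$. Existence for (1) then follows from Schauder's theorem, as in [7].

Similarly, by examining the extreme coordinates of $v-\tilde v$, we get

$$|v-\tau H(v)-\tilde v+\tau H(\tilde v)|_\infty\ge|v-\tilde v|_\infty.$$

By invariance of domain, $I-\tau H$ is a homeomorphism of $\mathbb R^d$. Because $(I-\tau Q)^{-1}$ is a stochastic matrix, Brouwer's theorem gives a solution of (2).

By concavity and the second equation in (1), the supremum in $\ell(\theta,\dot\theta)$ is attained at $p=u$. Therefore, with $e=\eta-\theta$,

$$
\ell(\eta,\dot\eta)-\ell(\theta,\dot\theta)\ge(\nabla F(\theta)+H(u))\cdot e-u\cdot\dot e=-\frac d{dt}(u\cdot e)-g(\theta)\cdot e.
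$$

Integration gives (4). In the same way, with $e_n=\eta_n-\theta_n$,

$$
\tau\big[\ell(\eta_n,D\eta_n)-\ell(\theta_n,D\theta_n)+g(\theta_n)\cdot e_n\big]\ge u_n\cdot e_{n-1}-u_{n+1}\cdot e_n.
$$

The right-hand sides add to zero because $e_0=0$ and $u_N=0$. This proves (5). Uniqueness follows by adding the inequalities for two solutions. ∎

If $\eta(0)=\bar\theta_0$, then (4) and Assumption 3 give

$$
\int_0^1\|\theta-\eta\|^2dt\le\mathcal A(\eta)-\mathcal A(\theta)+\int_0^1g(\eta)\cdot(\eta-\theta)\,dt. \tag{6}
$$

By (5), the same holds for $\theta^N$, with $\mathcal A_N$ and $\tau\sum_{n=1}^{N-1}$ in place of $\mathcal A$ and $\int_0^1$.

### 2.3. A case study – a race

Fix $0<\beta\le1$ and an integer $R\ge1$. The states are the positions $z\in\{0,1/R,\dots,2\}$, and we identify vectors with measures on $[0,2]$. All players start at $0$, and $\bar u_T=0$. They advance at a rate of at most $R$ and at a cost of at most $1/R$:

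$$
H^z(u)=\min_{0\le\alpha\le R}\Big\{\frac{\alpha^2}{R^3}+\alpha(u^{z+1/R}-u^z)\Big\}\quad(z<2).
$$

The last state is absorbing, and its Hamiltonian is zero. Players are rewarded for their lead over the others:

$$g(\theta)=K\theta,\qquad (K\theta)^z=-\sum_{z'}\big((z-z')^+\big)^\beta\theta^{z'}.$$

For a signed measure $x$ on $[0,2]$ with zero mass, let $\hat x(\xi)=\int e^{-iz\xi}dx(z)$. We use the energy distance [17],

$$
\|x\|_\beta^2=-\frac12\iint|z-z'|^\beta dx(z)\,dx(z')=c_\beta\int_0^\infty|\hat x(\xi)|^2\frac{d\xi}{\xi^{1+\beta}},
$$

where $c_\beta$ is defined by $c_\beta\int_0^\infty(1-\cos\xi)\xi^{-1-\beta}d\xi=\frac12$. The distance between two probability measures is continuous under weak convergence.

**Proposition 2.** *Let $F$ be smooth and convex, with partial derivatives bounded by $1$. Then, the race with $f=\nabla F+K\theta$ satisfies Assumptions 1–3 with $M=3$, $\gamma=1$, $L=1/\sin\omega$, and the norm $\|\cdot\|_\beta$.*

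*Moreover, let $Y$ and $Y'$ be independent with law $\mu$ on $[0,2]$. For $t\in[0,2]$ and $w>0$,*

$$
\|\mu-\delta_t\|_\beta^2=\mathbb E|Y-t|^\beta-\tfrac12\mathbb E|Y-Y'|^\beta,\qquad \|\mu-\delta_t\|_\beta\ge c\,w^{\beta/2}\,\mathbb P(|Y-t|\ge w). \tag{7}
$$

*Proof.* Assumptions 1 and 2 are immediate. For $\beta<1$, we have

$$\int_0^\infty(1-e^{-iz\xi})\,\xi^{-1-\beta}d\xi=\beta^{-1}\Gamma(1-\beta)(iz)^\beta.$$

Taking real and imaginary parts, we obtain

$$-(z^+)^\beta=c_\beta\int_0^\infty(\cos z\xi-1-\cot\omega\,\sin z\xi)\,\xi^{-1-\beta}d\xi.$$

Hence, for $x,y\in X$,

$$Kx\cdot y=c_\beta\int_0^\infty\operatorname{Re}\big[(1+i\cot\omega)\,\hat x\,\overline{\hat y}\,\big]\,\xi^{-1-\beta}d\xi.$$

This also holds for $\beta=1$, because $z^+=(|z|+z)/2$ and the linear term does not contribute. Assumption 3 follows, since $|1+i\cot\omega|=1/\sin\omega$.

The identity in (7) follows from the definition. For the inequality, take a smooth $\varphi:\mathbb R\to[0,1]$ supported in $[-1,1]$ with $\varphi(0)=1$. By Fourier inversion and the Cauchy–Schwarz inequality,

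$$\mathbb P(|Y-t|\ge w)\le\int\varphi\Big(\frac{z-t}w\Big)\,d(\delta_t-\mu)(z)\le Cw^{-\beta/2}\|\mu-\delta_t\|_\beta.\qquad∎$$

## 3. Regularity in time

In this section and the next, $M=1$. For $\theta,\eta\in\mathcal S^d$, we have

$$\|\theta-\eta\|^2\le(f(\theta)-f(\eta))\cdot(\theta-\eta)\le4.$$

By moving a linear function into $F$, we may suppose that $g(\bar\theta_0)=0$. Then, the oscillation of $F$ on $\mathcal S^d$ is at most $2+4L$. By Assumption 2, $\ell(\eta,v)\ge F(\eta)-1$ and $\ell(\eta,0)\le F(\eta)+1$. Thus, after adding a constant to $F$,

$$\ell(\eta,v)\ge0,\qquad \ell(\eta,0)\le C. \tag{8}$$

### 3.1. Delayed strategies

Define $G:\mathcal S^d-\bar\theta_0\to X$ by $\langle G(a),b\rangle=g(\bar\theta_0+a)\cdot b$ for $b\in X$. This map is $1$-strongly monotone and $L$-Lipschitz, and $G(0)=0$.

We denote the product and norm of $L^2(\mathbb R;X)$ by $(\cdot,\cdot)$ and $\|\cdot\|_2$, and we write $y_\varepsilon(t)=y(t-\varepsilon)$. Let

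$$x(t)=\theta(t)-\bar\theta_0\ \text{ on }[0,1],\qquad x^N(t)=\theta_n-\bar\theta_0\ \text{ on }J_n,\quad 1\le n\le N-1.$$

We extend both functions by zero to $\mathbb R$.

**Proposition 3.** *For $y\in\{x,x^N\}$ and $\varepsilon\ge0$,*

$$(G(y),y-y_\varepsilon)\le C\min(\varepsilon,1). \tag{9}$$

*Proof.* Let $\eta(t)=\theta((t-\varepsilon)^+)$. By (8), $\mathcal A(\eta)\le\mathcal A(\theta)+C\min(\varepsilon,1)$. Thus, (4) gives (9) for $x$.

Likewise, (5) with $\eta_n=\theta_{(n-m)^+}$ gives (9) for $x^N$ and $\varepsilon=m\tau$. For $y=x^N$, both sides of (9) are affine in $\varepsilon$ between consecutive multiples of $\tau$. ∎

### 3.2. The regularity estimate

The bound (9) is available only for positive delays. The next theorem shows how much regularity it carries.

**Theorem 1.** *For $y\in\{x,x^N\}$ and $\varepsilon\ge0$,*

$$\|y-y_\varepsilon\|_2^2\le C\varepsilon^\beta. \tag{10}$$

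*In particular, in the original variables, Assumptions 1–3 imply*

$$\gamma\int_0^{T-\varepsilon}\|\theta(t+\varepsilon)-\theta(t)\|^2dt\le CMT\,(\varepsilon/T)^\beta,\qquad 0\le\varepsilon\le T.$$

*Proof.* Let $v=G(y)-y$ and $\kappa=\cot\omega=\sqrt{L^2-1}$. The monotonicity and Lipschitz bounds for $G$ give

$$(v-v_\varepsilon,y-y_\varepsilon)\ge0,\qquad\|v-v_\varepsilon\|_2\le\kappa\|y-y_\varepsilon\|_2. \tag{11}$$

Let $Z\ge0$ have the Mittag-Leffler law [15]; that is,

$$\mathbb Ee^{-\lambda Z}=(1+\lambda^\beta)^{-1},\qquad\operatorname{Re}\lambda\ge0.$$

This is the law of the standard $\beta$-stable subordinator at an independent exponential time of mean one. For $\beta=1$, it is the exponential law.

Fix $\Omega>0$ and use the random delay $\varepsilon=Z/\Omega$. Because $\min(s,1)\le2(1-e^{-s})$, (9) gives

$$\mathbb E\,(G(y),y-y_{Z/\Omega})\le C\Omega^{-\beta}. \tag{12}$$

Next, we bound the left-hand side from below. Set $r=|\xi/\Omega|^\beta$ and $\zeta=re^{i\omega\operatorname{sgn}\xi}$. Then,

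$$\psi(\xi):=\mathbb E\big(1-e^{-i\xi Z/\Omega}\big)=\frac\zeta{1+\zeta}=\frac{\zeta+r^2}{|1+\zeta|^2}.$$

Thus, for $\xi\neq0$,

$$
p:=\operatorname{Re}\psi=\frac{r(r+\cos\omega)}{|1+\zeta|^2},\qquad \kappa\,|\operatorname{Im}\psi|=\rho\,p,\qquad\text{where }\rho=\frac{\cos\omega}{r+\cos\omega}.
$$

We use the unitary Fourier transform and the Hermitian extension of $\langle\cdot,\cdot\rangle$. Averaging (11) over $\varepsilon=Z/\Omega$, after squaring the second inequality, we get

$$\int p\operatorname{Re}\langle\hat y,\hat v\rangle\,d\xi\ge0,\qquad\int p\|\hat v\|^2d\xi\le\kappa^2\int p\|\hat y\|^2d\xi.$$

Consequently, if $\beta<1$,

$$
\begin{aligned}
\mathbb E\,(G(y),y-y_{Z/\Omega})&=\operatorname{Re}\int\psi\,\langle\hat y,\hat y+\hat v\rangle\,d\xi\\
&\ge\int p\|\hat y\|^2d\xi-\frac12\int p\big(\rho^2\|\hat y\|^2+\kappa^{-2}\|\hat v\|^2\big)d\xi\\
&\ge\frac12\int p\,(1-\rho^2)\|\hat y\|^2d\xi.
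\end{aligned}
$$

If $\beta=1$, then $G$ is the identity and $v=0$, so the last bound still holds.

The last integrand is nonnegative. For $|\xi|\ge\Omega$, we have $r\ge1$, hence $p\ge1/4$ and $\rho\le1/2$. Therefore, by (12),

$$\int_{|\xi|\ge\Omega}\|\hat y\|^2d\xi\le C\Omega^{-\beta}\qquad\text{for every }\Omega>0.$$

Finally,

$$
\|y-y_\varepsilon\|_2^2\le\int\min(4,\varepsilon^2\xi^2)\|\hat y\|^2d\xi=2\varepsilon^2\int_0^{2/\varepsilon}\Omega\int_{|\xi|\ge\Omega}\|\hat y\|^2d\xi\,d\Omega\le C\varepsilon^\beta.\qquad∎
$$

## 4. The error of the monotone discretization

We turn the solution of each of (1) and (2) into a competitor for the other by averaging in time. We first estimate the averaging operators.

### 4.1. Random clocks

Let $S_n$ be the sum of $n$ independent exponential variables of mean $\tau$, with $S_0=0$. Write $P_k(s)=e^{-s}s^k/k!$. For $n\ge1$, the density of $S_n$ is $\pi_n(r)=\tau^{-1}P_{n-1}(r/\tau)$, and

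$$\tau\sum_{n\ge1}\pi_n(r)=1,\qquad r>0. \tag{13}$$

For a Lipschitz function $\varphi$, integration by parts in the last exponential variable gives

$$\mathbb E\varphi(S_n)-\mathbb E\varphi(S_{n-1})=\tau\,\mathbb E\dot\varphi(S_n). \tag{14}$$

Define $\Pi y(t)=\mathbb Ey(S_n)$ for $t\in J_n$, $n\ge1$, and $\Pi y(t)=y(t)$ for $t\le0$. By (13) and Jensen's inequality, $\Pi$ has norm at most one on $L^2(\mathbb R;X)$. For $r>0$, its adjoint is

$$\Pi^*y(r)=\sum_{n\ge1}\pi_n(r)\int_{J_n}y\,dt.$$

**Proposition 4.** *If $y\in H^1(\mathbb R;X)$ vanishes on $[2,\infty)$, then*

$$\|\Pi y-y\|_2+\|\Pi^*y-y\|_2\le C\sqrt\tau\,\|\dot y\|_2.$$

*Proof.* Let $V_t=S_n-t$ for $t\in J_n$. By Jensen's inequality and (13), the square of either term on the left is at most

$$\int_0^\infty\mathbb E\|y(t+V_t)-y(t)\|^2dt.$$

By the Cauchy–Schwarz inequality, this is bounded by $\int_0^2m(s)\|\dot y(s)\|^2ds$, where

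$$m(s)=\int_0^\infty\mathbb E\big[|V_t|\,\mathbf 1_{\{|V_t|\ge|t-s|\}}\big]\,dt.$$

We have $\mathbb E|V_t|^6\le C\tau^3(1+t)^3$. Thus, the last integrand is at most $C\sqrt\tau$ when $|t-s|\le\sqrt\tau$, and at most $C\tau^3(1+t)^3|t-s|^{-5}$ otherwise. Hence, $m(s)\le C\tau$ on $[0,2]$. ∎

For $N\ge2$, set

$$W=\sqrt{2\log N/N},$$

so that $\sqrt\tau\le W\le1$. With the reflections $\mathcal R_ay(t)=y(a-t)$, we define

$$\Lambda=\mathcal R_{1+W}\,\Pi^*\,\mathcal R_{1-\tau}.$$

**Proposition 5.** *For $\mathcal T\in\{\Pi,\Lambda\}$ and $y\in\{x,x^N\}$,*

$$\|\mathcal Ty-y\|_2\le CW^{\beta/2},\qquad(G(y),\mathcal Ty-y)\le CW^\beta.$$

*Proof.* Both operators have norm at most one, and $\mathcal R_{1+W}\mathcal R_{1-\tau}$ is the translation by $W+\tau$. Thus, by Proposition 4,

$$\|\mathcal T\varphi-\varphi\|_2+\|\mathcal T^*\varphi-\varphi\|_2\le C\min\big(\|\varphi\|_2,\,W\|\dot\varphi\|_2\big) \tag{15}$$

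for every $\varphi\in H^1$ supported in $[0,2]$.

For $j\ge0$, let $E_jy$ be the average of $y_\varepsilon$ over $0\le\varepsilon\le2^{-j}$. Its derivative is $2^j(y-y_{2^{-j}})$. Set $y^{(j)}=E_jy-E_{j-1}y$, with $E_{-1}=0$. These functions are supported in $[0,2]$. By (10), they add to $y$ and satisfy

$$\|y^{(j)}\|_2\le C2^{-j\beta/2},\qquad\|\dot y^{(j)}\|_2\le C2^{j(1-\beta/2)}.$$

Therefore, by (15),

$$\|\mathcal Ty-y\|_2\le C\sum_{j\ge0}\min(1,2^jW)\,2^{-j\beta/2}\le CW^{\beta/2}.$$

If $\beta=1$, then $G(y)=y$, and $(y,\mathcal Ty-y)\le0$. If $\beta<1$, we decompose $G(y)$ in the same way, which is possible because $G$ is Lipschitz and $G(0)=0$. In each product of two pieces, we apply $\mathcal T-I$ or its adjoint to the piece with the smaller index. This gives

$$
\begin{aligned}
|(G(y),\mathcal Ty-y)|&\le C\sum_{j,k\ge0}\min\big(1,2^{\min(j,k)}W\big)\,2^{-(j+k)\beta/2}\\
&\le C\sum_{j\ge0}\min(1,2^jW)\,2^{-j\beta}\le CW^\beta.\qquad∎
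\end{aligned}
$$

### 4.2. The error estimate

**Theorem 2.** *Under Assumptions 1–3, for every $N\ge2$,*

$$\mathcal E_N\le C\Big(\frac{\log N}N\Big)^{\beta/2},$$

*where $C$ depends only on $\gamma/L$.*

*Proof.* **Step 1: a discrete competitor.** Extend $\theta$ by $\theta(t)=\theta(1)$ for $t>1$, and set $\eta_n=\mathbb E\theta(S_n)$. The function $x$ remains zero for $t>1$. By (14), $D\eta_n=\mathbb E\dot\theta(S_n)$. If $\mathcal N$ is a Poisson variable of mean $N$, then

$$\tau\sum_{n=1}^{N-1}\mathbb P(S_n>1)=\tau\,\mathbb E(N-1-\mathcal N)^+\le\sqrt\tau.$$

Hence, Jensen's inequality, (8), and (13) give $\mathcal A_N(\eta)\le\mathcal A(\theta)+C\sqrt\tau$. Moreover, on $J_n$,

$$\eta_n-\bar\theta_0=\Pi x+\mathbb P(S_n>1)\,(\theta(1)-\bar\theta_0).$$

Thus, (5) yields

$$\mathcal A_N(\theta^N)-\mathcal A(\theta)\le(G(x^N),\Pi x-x^N)+CW. \tag{16}$$

**Step 2: a continuous competitor.** Now, we run a Poisson clock backward from time $1+W$. Set $\theta_n=\bar\theta_0$ for $n\le0$, and let

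$$\eta(t)=\sum_{k\ge0}P_k\Big(\frac{1+W-t}\tau\Big)\theta_{N-1-k},\qquad0\le t\le1.$$

Then, $\eta-\bar\theta_0=\Lambda x^N$ on $[0,1]$. Because $P_k'=P_{k-1}-P_k$, with $P_{-1}=0$, the derivative is an average with the same weights:

$$\dot\eta(t)=\sum_{k\ge0}P_k\Big(\frac{1+W-t}\tau\Big)D\theta_{N-1-k}.$$

We apply Jensen's inequality. Each weight has integral at most $\tau$ and $\ell\ge0$, so the terms with $k\le N-2$ contribute at most $\mathcal A_N(\theta^N)$. The other terms contribute at most

$$\ell(\bar\theta_0,0)\int_0^{1+W}\mathbb P(S_{N-1}\le s)\,ds\le C\,\mathbb E(1+W-S_{N-1})^+\le CW.$$

The path $\eta$ need not start at $\bar\theta_0$. However, the total weight of the terms with $k\le N-2$ at $t=0$ is $\mathbb P(S_{N-1}>1+W)$. By Chernoff's bound, this is at most

$$\mathbb P(S_N>1+W)\le e^{-N(W-\log(1+W))}\le e^{-NW^2/4}=N^{-1/2}.$$

Because $|u^i(0)|\le2$, the last term in (4) is at most $4W$ in absolute value. Therefore,

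$$\mathcal A(\theta)-\mathcal A_N(\theta^N)\le(G(x),\Lambda x^N-x)+CW. \tag{17}$$

**Step 3: monotonicity.** Let $e=\|x-x^N\|_2$. Adding (16) and (17), we obtain

$$
e^2\le(G(x)-G(x^N),x-x^N)\le(G(x^N),\Pi x-x)+(G(x),\Lambda x^N-x^N)+CW.
$$

We interchange $G(x)$ and $G(x^N)$ on the right-hand side, using $\|G(x)-G(x^N)\|_2\le Le$. Proposition 5 then gives

$$e^2\le CW^{\beta/2}e+CW^\beta.$$

Thus, $e^2\le CW^\beta$. The interval $J_N$ contributes at most $4\tau$ to $\mathcal E_N$, which completes the proof. ∎

## 5. Lower bounds

We return to the race. In each argument, we fix $N$ first and then let $R\to\infty$.

### 5.1. Running at full speed

Let $Q_+$ be the rate matrix of a player who always uses the rate $R$. That player's position is $Y_t=\min(\mathcal N_{Rt}/R,2)$, where $\mathcal N$ is a standard Poisson process. Let $\nu(t)$ be the law of $Y_t$, and let $\nu_n=\mathbb E\nu(S_n)$. Then, by (14),

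$$\dot\nu=Q_+^\top\nu,\qquad D\nu_n=Q_+^\top\nu_n.$$

As $R\to\infty$, $\nu(t)$ converges weakly to $\delta_{\min(t,2)}$. Hence, $\nu_n$ converges to the law, $\mu_n$, of $\min(S_n,2)$. For $t\in J_n$ and $n\le N$, (7) gives

$$\|\mu_n-\delta_t\|_\beta^2\le C\tau^{\beta/2},\qquad\|\mu_n-\delta_t\|_\beta^2\ge c\,\tau^{\beta/2}\ \text{ if }n\ge N/2. \tag{18}$$

For the lower bound, we use $\pi_n\le C\sqrt N$ and take $w$ to be a small multiple of $\sqrt\tau$.

**Proposition 6.** *Let $\theta(t)$ and $\theta_n$ solve the forward equations in (1) and (2), starting from $\delta_0$, with any rates of advance in $[0,R]$. For every vector $\varphi$ that is nondecreasing in $z$,*

$$\varphi\cdot\theta(t)\le\varphi\cdot\nu(t),\qquad\varphi\cdot\theta_n\le\varphi\cdot\nu_n.$$

*Proof.* The matrices $e^{sQ_+}$ and $(I-\tau Q_+)^{-1}$ preserve nondecreasing vectors. Moreover, $Qv\le Q_+v$ for such vectors and every admissible rate matrix $Q$. Hence, $s\mapsto\theta(s)\cdot e^{(t-s)Q_+}\varphi$ is nonincreasing, which proves the first inequality.

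For the second, let $v=(I-\tau Q_+)^{-1}\varphi$, and let $Q$ be the rate matrix at step $n$. By induction,

$$\theta_n\cdot\varphi\le\theta_n\cdot(I-\tau Q)v=\theta_{n-1}\cdot v\le\nu_{n-1}\cdot v=\nu_n\cdot\varphi.\qquad∎$$

For $\eta\in\mathcal S^d$, the vector $K\eta$ is nonincreasing in $z$. Thus,

$$K\eta\cdot(\nu(t)-\theta(t))\le0,\qquad K\eta\cdot(\nu_n-\theta_n)\le0. \tag{19}$$

In addition,

$$\ell(\eta,v)\ge F(\eta),\qquad\ell(\eta,Q_+^\top\eta')\le F(\eta)+1/R\quad\text{if }0\le\eta'\le\eta. \tag{20}$$

The first bound follows by taking $p=0$ in $\ell$. The second follows by using the rates $R\eta'^z/\eta^z$ in $H$ wherever $\eta^z>0$. If $F\ge0$, then (6), (19), and (20) give

$$
\int_0^1\|\theta-\nu\|_\beta^2\,dt\le\int_0^1F(\nu)\,dt+\frac1R,\qquad\tau\sum_{n=1}^{N-1}\|\theta_n-\nu_n\|_\beta^2\le\max_{1\le n<N}F(\nu_n)+\frac1R. \tag{21}
$$

**Proposition 7.** *Consider the race with $F=0$, and let $N\ge2$.*

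1. *For $0<\varepsilon<1$, $\int_0^{1-\varepsilon}\|\theta(t+\varepsilon)-\theta(t)\|_\beta^2\,dt\to(1-\varepsilon)\varepsilon^\beta$ as $R\to\infty$. Thus, Theorem 1 is sharp.*
2. *We have $\liminf_{R\to\infty}\mathcal E_N\ge cN^{-\beta/2}$.*
3. *There are $\beta$ and $R$, depending on $N$, such that $\mathcal E_N>1/13$.*

*Proof.* By (21), $\theta(t)\to\delta_t$ in $L^2(0,1)$ and $\theta_n\to\mu_n$ for $n<N$. The first two claims follow from $\|\delta_{t+\varepsilon}-\delta_t\|_\beta^2=\varepsilon^\beta$ and (18). By (7),

$$\|\mu_n-\delta_t\|_\beta^2\ge\mathbb E|\min(S_n,2)-t|^\beta-2^{\beta-1},$$

and the right-hand side tends to $1/2$ as $\beta\to0$. Because $M=3$ and $(1-\tau)/6\ge1/12$, the third claim follows. ∎

### 5.2. The logarithm is necessary

In (2), a polynomially small fraction of the players gets ahead of the crowd by a distance of order $\sqrt{\log N/N}$. In (1), for large $R$, such a lead is possible only if the crowd slows down. We now add a convex cost that penalizes the absence of front-runners.

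**Theorem 3.** *Let $0<\beta\le1$. For every sufficiently large $N$, there is a game that satisfies Assumptions 1–3 with $T=\gamma=1$, $M=3$, $L=1/\sin(\pi\beta/2)$, and the norm $\|\cdot\|_\beta$, for which*

$$\mathcal E_N\ge c\Big(\frac{\log N}N\Big)^{\beta/2}.$$

*Proof.* Set

$$w=\sqrt{\frac{\beta\log N}{200N}},\qquad q=16\,(16w)^\beta.$$

We take $N$ so large that $q\le1$ and $N^{-1/2}\le w\le1/20$. With $\chi(y)=\min(y^+,1)$, let

$$
\varphi_s(z)=q\,\chi\Big(\frac{z-s}w+2\Big)-\chi\Big(\frac{z-s}w\Big),\qquad F_0(\mu)=\max_{1/2\le s\le1}\Big(\int\varphi_s\,d\mu\Big)^+.
$$

The function $F_0$ is weakly continuous on probability measures. On $\mathbb R^d$, it is convex and $1$-Lipschitz in the $\ell^1$ norm. By mollification, we obtain a smooth convex $F$, with partial derivatives bounded by $1$, such that $F_0\le F\le F_0+1/R$. We consider the race with this $F$.

**Step 1: the discrete crowd does not slow down.** We claim that $F_0(\mu_n)\le q\tau/w^2$ for $1\le n<N$. For $1/2\le s\le1$,

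$$\int\varphi_s\,d\mu_n\le q\,\mathbb P(S_n>s-2w)-\mathbb P(S_n\ge s+w). \tag{22}$$

If $s\ge t_n+3w$, Chebyshev's inequality bounds the right-hand side by $q\tau/w^2$.

Otherwise, $t_n\ge1/4$ and $s+w<t_n+4w$. For $0\le y\le1$, Stirling's formula gives

$$\pi_n(t_n(1+y))=\frac{n^ne^{-n}}{\tau(1+y)\,n!}\,e^{-n(y-\log(1+y))}\ge c\sqrt N\,e^{-ny^2/2}.$$

On $[t_n+4w,t_n+5w]$, we have $y\le5w/t_n\le1$ and $ny^2/2\le50Nw^2$. Integrating over this interval, we get

$$\mathbb P(S_n\ge s+w)\ge c\,e^{-50Nw^2}=cN^{-\beta/4}\ge q$$

for large $N$. Then, the right-hand side of (22) is nonpositive, and the claim is proved.

By the claim, (18), and (21),

$$
\limsup_{R\to\infty}\sum_{n=1}^{N-1}\int_{J_n}\|\theta_n-\delta_t\|_\beta^2\,dt\le\frac{2q\tau}{w^2}+C\tau^{\beta/2}\le\frac{Cw^\beta}{(\log N)^{\beta/2}}. \tag{23}
$$

**Step 2: the continuous crowd slows down.** Here, $o(1)$ refers to $R\to\infty$. Let $U$ be uniform on $[0,16w]$ and independent of $Y$, and let $\eta(t)=\mathbb E\nu((t-U)^+)$. Then, $\dot\eta=Q_+^\top\eta'$, where

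$$\eta'(t)=\mathbb E\big[\nu(t-U)\mathbf 1_{\{U<t\}}\big]\le\eta(t).$$

As $R\to\infty$, $\eta(t)$ converges to the law of $(t-U)^+$, whose density on $(0,\infty)$ is at most $1/(16w)$. Since $\varphi_s\le q\mathbf 1_{(s-2w,s+w)}$, (20) gives

$$\mathcal A(\eta)\le3q/16+o(1).$$

The vector $K\theta(t)$ is $\beta$-Hölder in $z$ with constant $1$. Hence, by (19) and Jensen's inequality,

$$K\theta\cdot(\eta-\theta)\le K\theta\cdot(\eta-\nu)\le\mathbb E|Y_t-Y_{(t-U)^+}|^\beta\le(16w)^\beta=q/16.$$

Therefore, (4) and (20) imply

$$\int_0^1F(\theta)\,dt\le\mathcal A(\theta)\le q/4+o(1).$$

Let $m(t)$ be the mass that $\theta(t)$ gives to $[t-w,2]$. For $1/2\le t\le1$, we take $s=t$ in $F_0$ and use Proposition 6 to obtain

$$F(\theta(t))\ge q\,m(t)-w^{-1}\mathbb E(Y_t-t)^+\ge q\,m(t)-w^{-1}R^{-1/2}.$$

Thus, $\int_{1/2}^1m\,dt\le1/4+o(1)$. For large $R$, it follows that $\int_{1/2}^{1-\tau}(1-m)\,dt\ge1/8$. By (7) and the Cauchy–Schwarz inequality,

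$$\int_0^{1-\tau}\|\theta(t)-\delta_t\|_\beta^2\,dt\ge c\,w^\beta.$$

For large $N$, this bound, (23), and the triangle inequality give $\mathcal E_N\ge cw^\beta$. ∎

### 5.3. The Euclidean norm

To transfer the race to the Euclidean norm, we add a second group of players whose distribution encodes that of the runners. The next proposition supplies the encoding. In this subsection, $X$ is the space of zero-mass vectors on the states of the race.

**Proposition 8.** *Let $0<b<1$ and $\epsilon>0$. There is $a>0$, independent of $R$, with the following property. For every $R$, there is a rectangular matrix $A$, with positive entries and columns that add to one, such that*

$$|Ax|^2\le a\|x\|_b^2\le(1+\epsilon)|Ax|^2,\qquad x\in X.$$

*Proof.* Take a Schwartz function $\varphi\ge0$ with integral one whose Fourier transform is supported in $[-1,1]$. For $\lambda>1$ and $j,k\in\mathbb Z$, let $a_{jk}(z)$ be the function $\lambda^{-jb/2}\varphi(\lambda^jz-k)$ minus its minimum on $[0,2]$. Poisson summation in $k$ and Plancherel's theorem give

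$$
\sum_{j,k}(a_{jk}\cdot x)^2=\frac1\pi\int_0^\infty\Sigma(\xi)\,|\hat x(\xi)|^2\frac{d\xi}{\xi^{1+b}},\qquad\Sigma(\xi)=\sum_j(\lambda^{-j}\xi)^{1+b}|\hat\varphi(\lambda^{-j}\xi)|^2.
$$

As $\lambda\to1$, the Riemann sums $\Sigma(\xi)\log\lambda$ converge, uniformly in $\xi$, to $\int_0^\infty r^b|\hat\varphi(r)|^2dr>0$. We fix $\lambda$ such that $\sup\Sigma<(1+\epsilon)\inf\Sigma$.

For $j\ge0$, we have $\sum_ka_{jk}\le\lambda^{-jb/2}$ on $[0,2]$, because $\sum_k\varphi(\cdot-k)=1$. For $j<0$, we have $\sum_ka_{jk}\le C\lambda^{j(1-b/2)}$, because $\sum_k|\varphi'(\cdot-k)|$ is bounded. Thus, $\sum_{j,k}a_{jk}\le C_0$, with $C_0$ independent of $R$.

The infinite matrix with rows $a_{jk}/C_0$ satisfies the required inequalities strictly for $x\ne0$, with some $a$ independent of $R$. We keep finitely many of its rows, divide the missing mass of each column equally among many new rows, and perturb the columns to make their entries positive. Because $X$ is finite-dimensional, these operations can be made to change $|Ax|$ arbitrarily little on its unit sphere. ∎

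**Theorem 4.** *Let $0<\beta<b<1$. There are $M,c>0$, depending only on $\beta$ and $b$, with the following property. For every sufficiently large $N$, some game satisfies Assumptions 1–3 for the Euclidean norm, with $T=\gamma=1$ and $L=1/\sin(\pi\beta/2)$, and has $\mathcal E_N\ge cN^{-b/2}$.*

*Proof.* Let $K$ be the matrix of the race with exponent $b$. Choose $\epsilon>0$ with $(1+\epsilon)/\sin(\pi b/2)\le L$, and take $a$ and $A$ from Proposition 8. Define a linear map $B$ from $A(X)$ to itself by

$$BAx\cdot Ay=a\,Kx\cdot y,\qquad x,y\in X,$$

and extend it by the identity on the orthogonal complement. By Propositions 2 and 8, $B\sigma\cdot\sigma\ge|\sigma|^2$ and $|B\sigma|\le L|\sigma|$ for all $\sigma$.

We add one state for each row of $A$ and write $\theta=(\rho,\sigma)$, where $\rho$ is the part of the distribution on the race. No switching occurs between the two groups. Among the new states, all rates are allowed, at the cost $\epsilon_R|\alpha|^2$, with $\epsilon_R>0$ chosen below. We set $\bar u_T=0$, $\bar\theta_0=\frac12(\delta_0,A\delta_0)$, and

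$$
g(\rho,\sigma)=\Big(\rho+\frac a2K\delta_0,\ B\big(\sigma-\tfrac12A\delta_0\big)\Big),\qquad F(\rho,\sigma)=L\sqrt{|\sigma-A\rho|^2+R^{-2}}.
$$

Assumptions 1–3 hold for the Euclidean norm, with $M=1+a+3L$.

Let $\eta=\frac12(\nu,A\nu)$. For fixed $R$, the entries of $A\nu$ are bounded below and the velocity $AQ_+^\top\nu$ is bounded, uniformly over all probability vectors $\nu$. Hence, the second group can produce this velocity with bounded rates. For $\epsilon_R$ small enough, we obtain $\ell(\eta,\dot\eta)\le(L+2)/R$. We also have $\ell\ge F$.

Along the solution, Proposition 6 applies to $2\rho$. Using the definition of $B$ and then (19), we get

$$
\begin{aligned}
g(\eta)\cdot(\eta-\theta)&=\frac\nu2\cdot\Big(\frac\nu2-\rho\Big)+\frac a2K\nu\cdot\Big(\frac\nu2-\rho\Big)+\frac12BA(\nu-\delta_0)\cdot(A\rho-\sigma)\\
&\le\frac14|\nu|^2+F(\theta).
\end{aligned}
$$

Thus, by (6),

$$\int_0^1|\theta-\eta|^2dt\le\frac{L+2}R+\frac14\int_0^1|\nu|^2dt.$$

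The same argument gives the discrete version of this bound for $\theta_n$ and $\eta_n=\frac12(\nu_n,A\nu_n)$.

For $0<t<2$, the largest atom of $\nu(t)$ tends to zero as $R\to\infty$, so $|\nu(t)|\to0$. Consequently, $\limsup_R|\nu_n|\le\mathbb P(S_n\ge2)\le\tau$ for $1\le n<N$. It follows that

$$\lim_{R\to\infty}\int_0^1|\theta-\eta|^2dt=0,\qquad\limsup_{R\to\infty}\ \tau\sum_{n=1}^{N-1}|\theta_n-\eta_n|^2\le\tau^2.$$

On the other hand, for $t\in J_n$ and $N/2\le n<N$, Proposition 8 and (18) give

$$\liminf_{R\to\infty}|\eta(t)-\eta_n|^2\ge\frac a{4(1+\epsilon)}\|\delta_t-\mu_n\|_b^2\ge c\,\tau^{b/2}.$$

The triangle inequality completes the proof. ∎

**Remark 2.** In [8], the Hamiltonian is also required to be strongly concave on bounded sets. That condition does not improve the uniform rate. We can enforce it by adding $\epsilon\sum_{j\ne i}(1-e^{u^i-u^j})$ to $H^i$, which preserves Assumptions 1–3 in our examples when $\epsilon d\le M$. For fixed $d$ and $N$, the solutions of (1) and (2) converge as $\epsilon\to0$, by compactness and uniqueness. Thus, Theorems 3 and 4 remain valid.

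## 6. Conclusions

Under Assumptions 1–3, a normalized squared error $\mathcal E_N\le\varepsilon$ is guaranteed by a number of steps of order $\varepsilon^{-2/\beta}\log(1/\varepsilon)$, for any number of states and any switching rates. In the worst case, the scheme (2) needs that many steps. The ratio $\gamma/L$ therefore determines both the uniform time regularity of equilibria and the uniform order of the scheme.

Several questions remain. Our estimates concern the distribution of the players, and we have not estimated the value function. When $F=0$, our upper and lower bounds differ by the logarithmic factor. For the Euclidean norm, we have identified only the exponent, and only when $\gamma<L$. Finally, Assumption 2 does not hold uniformly for discretizations of an uncontrolled diffusion or of an unbounded local coupling, so those cases need a different argument.
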